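# The Exact Worst-Case Loss of the Variational Bayes Moving Horizon Filter with Slow Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how inaccurate the *variational Bayes* (VB) *moving horizon estimation* (MHE) filter of Dong, Battistelli, Chisci and Cai can be, relative to the Kalman filter that knows the noise covariances. The covariances are known up to a factor $\kappa$, the constraint sets are convex in the precision matrices, posterior integrals are exact, and the forgetting factor tends to one. For every fixed window length and number of VB iterations, the worst long-run ratio of mean-square errors over detectable systems is exactly $(\kappa^2+1)^2/(4\kappa^2)$. The non-adaptive nominal filter never exceeds $(\kappa+1)^2/(4\kappa)$. The lower bound uses a six-state system, depending on the window length, with narrow constraints on all but two variances. From any prior, the filter ends up exchanging these two variances. For full matrix intervals and windows of length at least two, the same loss is reached from a suitably weighted nominal prior and lasts exponentially long. The exchange also occurs on a constant-velocity tracking model with cross-coupled process noise.

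## 1. Introduction

The *Kalman filter* (KF) needs the process and measurement noise covariances, and VB inference is a popular way to learn them online. Särkkä and Nummenmaa (2009) adapted the measurement noise, and Huang et al. (2018) also adapted the predicted error covariance. The process noise can be learned by smoothing, over the whole record (Ardeshiri et al., 2015) or over a sliding window (Huang et al., 2020). Li et al. (2026) recently analyzed the inner iteration and tracking speed of a hierarchical variant.

Dong et al. (2021) combined VB inference with MHE and confined the covariances to known sets. They proved that the error is bounded in mean square for any window length and any number of VB iterations. Their proof uses only the fact that the estimated covariances are admissible, so it would apply equally to the worst admissible choice. One would expect a better guarantee for a filter that learns. For instance, Moghe et al. (2021) give conditions under which a different adaptive filter attains the optimal error covariance.

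This work shows that, for a fixed window and slow forgetting, no better guarantee holds. Call *loss* the ratio of a filter's mean-square error to that of the optimal KF, and let

$$\mathcal K(x)=\frac{(x+1)^2}{4x}.$$

Suppose that the covariances are known up to a factor $\kappa$. The nominal KF then has loss at most $\mathcal K(\kappa)$, and every fixed admissible tuning has loss at most $\mathcal K(\kappa^2)$. We prove that the worst-case loss of the VB MHE filter equals the second number. For $\kappa=100$, the two numbers are about $25$ and $2500$.

The result assumes exact posterior integrals and constraint sets that are convex in the precision matrices. The forgetting factor tends to one after the system is fixed, and the system depends on the window length. The lower bound has two forms. Theorem 1 holds for every prior and all large times, with sets that are narrow in all but two directions. Theorem 2 holds for full matrix intervals, windows of length at least two, specified priors and exponentially long times.

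Several ideas come from earlier work. The bound for fixed tunings is Kantorovich's inequality, applied to filtering by Cleveland (1971). Averaging follows the differential equation method of Ljung (1977), and the long-run argument compares transition costs as in Freidlin and Wentzell (1984). It is also known that a recursive estimator can fail when it ignores how its own filter depends on the parameters (Ljung et al., 1975; Ljung, 1979), and that truncation can reverse a gradient (Tallec and Ollivier, 2017). The contribution here is to show that this effect can drive covariance adaptation to the worst admissible value, and to find the exact loss.

Section 2 defines the filter, and Section 3 derives its averaged dynamics. Section 4 constructs the system. Section 5 proves the main theorems, Section 6 treats target tracking, and Section 7 concludes.

## 2. Problem formulation and preliminaries

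A prime denotes transposition and $|\cdot|$ the Euclidean or Frobenius norm. Matrix intervals refer to the semidefinite order, and $c$ is a positive constant that may change between occurrences.

The system is

$$x_t=Ax_{t-1}+Bw_{t-1},\qquad y_t=Cx_t+v_t,$$

with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The Gaussian initial state and the noises $w_t\sim\mathcal N(0,Q_*)$, $v_t\sim\mathcal N(0,R_*)$ are independent. The pair $\theta_*=(Q_*,R_*)$ lies in a known set $\mathcal Q\times\mathcal R$. Fix $\kappa>1$ and assume the following.

**A1.** $(A,C)$ is detectable and $B$ is invertible.

**A2.** $\mathcal Q\times\mathcal R\subseteq\Theta:=[I,\kappa I]\times[\kappa^{-1/2}I,\kappa^{1/2}I]$.

**A3.** The sets $\{Q^{-1}:Q\in\mathcal Q\}$ and $\{R^{-1}:R\in\mathcal R\}$ are compact and convex, with non-empty interior.

The matrix $B$ is only a normalization. This is the problem of Dong et al. (2021) with process covariance $BQ_*B'$, since their algorithm commutes with congruence. Any intervals $[Q_0,\kappa Q_0]$ and $[R_0,\kappa R_0]$ take the form A2 after a choice of $B$ and of output coordinates. Assumption A3 is additional, and it holds for matrix intervals such as those in their simulations.

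### 2.1 The VB MHE filter

Fix a window length $T\ge1$, a number of iterations $N\ge1$ and a forgetting factor $\rho=1-\gamma\in(0,1)$. At time $t\ge T$, set

$$m^Q_t=\rho(m^Q_{t-1}-n_x-1)+n_x+1+T,$$

and define $m_t^R$ likewise with $n_y$. Then perform the following steps $N$ times.

1. Smooth over $[t-T,t]$ with the data $y_{t-T+1:t}$, the prior $\mathcal N(\bar x_{t-T},\bar P_{t-T})$ and the current covariances $(\Phi^{-1},\Psi^{-1})$.
2. Let $\Xi_t$ be the smoothed mean of $T^{-1}\sum_{i=t-T+1}^t(w_{i-1}w_{i-1}',\,v_iv_i')$. Set $(M_t,S_t)=\rho(M_{t-1},S_{t-1})+T\,\Xi_t$.
3. Let $\Phi,\Psi$ be the means of $Q^{-1},R^{-1}$ under the inverse Wishart laws $\mathcal W^{-1}(M_t,m^Q_t)$ and $\mathcal W^{-1}(S_t,m^R_t)$, conditioned on $\mathcal Q$ and $\mathcal R$.

The last smoother gives $\hat x_{t|t}$, with error $e_t=x_t-\hat x_{t|t}$. Let $\hat\theta_t$ be the mean of $(Q,R)$ under the final conditioned laws. One KF step with $\hat\theta_t$ then gives $(\bar x_{t-T+1},\bar P_{t-T+1})$.

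This is the algorithm in Table 2 of Dong et al. (2021), before Monte Carlo approximation. Their printed window sums start at $t-T$. We start at $t-T+1$, as their derivation and degrees of freedom require.

The law of $x_0$ and the values $\bar x_0$, $\bar P_0>0$ are arbitrary but fixed. The inverse Wishart *priors* determine $M,S,m^Q,m^R,\Phi,\Psi$ at time $T-1$, and may depend on $\rho$. With $Z_t=(\gamma/T)(M_t,S_t)$, step 2 reads

$$Z_t=Z_{t-1}+\gamma(\Xi_t-Z_{t-1}).\tag{1}$$

The stationary degrees of freedom are $n_x+1+T/\gamma$ and $n_y+1+T/\gamma$. The filter is *started at* $\theta_0\in\Theta$ if it begins with these values and with $Z_{T-1}=\theta_0$.

### 2.2 Kalman filtering with wrong covariances

Let $X_\theta[\tilde\theta]$ be the steady-state error covariance of the KF tuned to $\theta=(Q,R)$ when the noises have covariances $\tilde\theta=(\tilde Q,\tilde R)$. It is linear in $\tilde\theta$, so it extends to all symmetric pairs.

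This definition needs only detectability of $(A,C)$ and stabilizability of $(A,B)$. The algebraic Riccati equation then has a unique positive semidefinite solution, which is stabilizing and attracts the Riccati recursion (Anderson and Moore, 1979). By the implicit function theorem, $X_\theta$ is smooth in $(B,\theta)$.

Put $J(\theta)=\operatorname{tr}X_\theta[\theta_*]$ and $\theta_{\rm nom}=(\sqrt\kappa I,I)$. The adaptive and nominal losses are

$$\mathcal L_t=\frac{\mathbb E|e_t|^2}{J(\theta_*)},\qquad \mathcal L_{\rm nom}=\frac{J(\theta_{\rm nom})}{J(\theta_*)}.$$

The following bound is classical (Cleveland, 1971).

**Lemma 1.** *If $c_1\theta\le\theta_*\le c_2\theta$ with $c_1>0$, then $J(\theta)\le\mathcal K(c_2/c_1)J(\theta_*)$.*

**Proof.** Take $x_0=0$ known and a finite horizon. Give the linear forms in the noises the covariance inner product under $\theta$. Their covariance under $\theta_*$ is $\langle S\cdot,\cdot\rangle$ for some $S\in[c_1I,c_2I]$.

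Let $e,e_*$ be the errors of the two filters in one coordinate. Since $e-e_*$ is linear in the data, $\langle e,e-e_*\rangle=0$. Hence

$$\langle e,e\rangle^2=\langle e,e_*\rangle^2\le\langle S^{-1}e,e\rangle\langle Se_*,e_*\rangle.$$

Kantorovich's inequality states that $\langle Se,e\rangle\langle S^{-1}e,e\rangle\le\mathcal K(c_2/c_1)\langle e,e\rangle^2$. Combine the two, sum over coordinates and let the horizon grow. $\square$

## 3. Averaged dynamics of the VB MHE filter

This section reduces (1) to a differential equation. With $\bar e_t=x_t-\bar x_t$, the window residual is

$$r_t:=y_{t-T+1:t}-H_0\bar x_{t-T}=H_0\bar e_{t-T}+\sum_{i=1}^TH_iw_{t-T+i-1}+v_{t-T+1:t}.$$

Block $j$ of $H_0$ is $CA^j$. For $i\ge1$, block $j$ of $H_i$ is $CA^{j-i}B$ if $j\ge i$, and zero otherwise. Define

$$\Sigma_\theta[\tilde\theta]=H_0X_\theta[\tilde\theta]H_0'+\sum_{i=1}^TH_i\tilde QH_i'+I_T\otimes\tilde R.$$

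With $\Sigma=\Sigma_\theta[\theta]$ and $D=\Sigma^{-1}\Sigma_\theta[\tilde\theta]\Sigma^{-1}$, let

$$G_\theta[\tilde\theta]=(G^Q,G^R)=\frac1T\sum_{i=1}^T\big(H_i'DH_i,\ D_{ii}\big),\tag{2}$$

where $D_{ii}$ are the diagonal blocks of $D$.

**Proposition 1.** *If all covariances used by the filter are frozen at $\theta=(Q,R)$, the stationary mean of $\Xi_t$ is*

$$F(\theta)=\theta+(QG^QQ,\ RG^RR),\qquad (G^Q,G^R)=G_\theta[\theta_*-\theta].$$

**Proof.** By Gaussian conditioning, the smoothed second moment of the $i$th process noise in the window is

$$Q+QH_i'\Sigma^{-1}(r_tr_t'-\Sigma)\Sigma^{-1}H_iQ.\tag{3}$$

For the $i$th measurement noise, replace $Q$ by $R$ and $H_i$ by the $i$th block selector. Finally, $\mathbb E\,r_tr_t'-\Sigma=\Sigma_\theta[\theta_*-\theta]$. $\square$

Formula (3) also holds for the actual filter, with $\bar P_{t-T}$ in place of $X_\theta[\theta]$ in $\Sigma$.

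Let $\xi_t=(w_{t-1},v_t)$. Write $\Xi_t^{\theta,\ell}$ and $e_t^{\theta,\ell}$ for the statistic and error of the stationary frozen filter, with all noises except $\xi_{t-\ell+1},\dots,\xi_t$ set to zero. The frozen MHE estimate is the KF estimate. Thus $\mathbb E\,\Xi_t^{\theta,\ell}\to F(\theta)$ and $\mathbb E|e_t^{\theta,\ell}|^2\to J(\theta)$ as $\ell\to\infty$, uniformly on $\Theta$.

**Lemma 2.** *Under A1–A2 there is $\lambda\in(0,1)$ such that the following statements hold on every sample path, with*

$$\chi_t=1+\lambda^t|\bar e_0|^2+\sum_{j=1}^t\lambda^{t-j}|\xi_j|^2.$$

*(a) In each VB iteration, $|e_t|^2+|\Xi_t|\le c\chi_t$.*

*(b) Given $\omega>0$, let $\ell$ be large enough and $\omega_1>0$ small enough. If all covariance pairs used at times $t-\ell+1,\dots,t$ are within $\omega_1$ of some $\theta\in\Theta$, then*

$$|\Xi_t-\Xi_t^{\theta,\ell}|+\big||e_t|^2-|e_t^{\theta,\ell}|^2\big|\le\omega\chi_t.$$

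**Proof.** All covariances used lie in $\Theta$. Let $\tilde P_j$ and $K_j$ be the predicted covariances and gains in the recursion for $\bar x$, and put $A_j=A(I-K_jC)$.

Comparison with a fixed stabilizing gain bounds $\tilde P_j$ above, and $\tilde P_{j+1}\ge A_j\tilde P_jA_j'+BB'$. Hence $A_j\tilde P_jA_j'\le\lambda^2\tilde P_{j+1}$ for some $\lambda<1$. This is the contraction used by Dong et al. (2021). It bounds products of $k$ consecutive matrices $A_j$ by $c\lambda^k$.

Consequently $r_t$ and $e_t$ are linear combinations of $\bar e_0$ and the $\xi_{t-k}$, with random coefficients bounded by $c\lambda^t$ and $c\lambda^k$. Cauchy–Schwarz and (3) give (a).

During the last $\ell$ steps, the Riccati difference identity gives

$$\tilde P_{j+1}-\tilde P_\theta=A_j(\tilde P_j-\tilde P_\theta)A_\theta'+O(\omega_1),$$

where the subscript $\theta$ marks steady-state values. So $\bar P_{t-T}$, and the coefficient of $\xi_{t-k}$ for each fixed $k$, converge uniformly to their frozen values as $\ell\to\infty$ and $\omega_1\to0$. The geometric bound controls the remaining coefficients. Cauchy–Schwarz and (3) now give (b). $\square$

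For $Z=(W,V)$, let $\Pi Z=(Q,R)$, where $Q$ minimizes $\log\det Q+\operatorname{tr}(Q^{-1}W)$ on $\mathcal Q$, and $R$ is obtained likewise from $V$. By A3, this problem is strongly convex in $Q^{-1}$. Thus $\Pi$ is well defined and Lipschitz, with a constant depending only on $\kappa$.

An *$\eta$-solution* is a Lipschitz path such that, almost everywhere,

$$\big|\dot Z-F(\Pi Z)+Z\big|\le\eta.$$

Call a time $t\ge T-1$ *settled* if both degrees of freedom are within $1$ of their stationary values and $\rho^{t-T+1}|Z_{T-1}|\le\max_\Theta|\theta|$. All large times are settled. If the filter is started at a point of $\Theta$, all times $t\ge T-1$ are settled.

**Proposition 2.** *Let A1–A3 hold.*

*(a) There are constants $b$ and, for each $\eta>0$, $c_\eta>0$ with the following property for all small $\gamma$. For each settled $t$ there is an event $\mathcal A_t\subseteq\{|Z_t|\le b\}$, determined by the past, with $\mathbb P(\mathcal A_t^c)\le e^{-c_\eta/\gamma}$. On $\mathcal A_t$, for each $n\ge1$, with conditional probability at least $1-ne^{-c_\eta/\gamma}$, some $\eta$-solution from $Z_t$ satisfies*

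$$|Z_{t+j}-Z(\gamma j)|\le\eta,\qquad 0\le j\le n.$$

*The same holds if the noises after time $t$ have covariances $\theta^\dagger\in[\theta_*/2,2\theta_*]$ and $\theta^\dagger$ replaces $\theta_*$ in $F$. The constants $b,c_\eta$ do not depend on $\mathcal Q,\mathcal R,\theta_*,\theta^\dagger$ or the priors.*

*(b) As $\gamma\to0$,*

$$\mathbb E|e_t|^2-\mathbb EJ(\Pi Z_t)\to0,\qquad \mathbb E|\hat\theta_t-\Pi Z_t|\to0,$$

*uniformly over priors and over $t$ such that $t-\lceil1/\gamma\rceil$ is settled.*

**Proof.** At settled times, the conditioned density of $\Lambda=Q^{-1}$ is proportional to

$$\exp\Big\{-\frac T{2\gamma}\big[\operatorname{tr}(W\Lambda)-\log\det\Lambda\big]\Big\}$$

times a factor bounded above and below. By strong convexity and A3, it concentrates at the minimizer, uniformly for bounded $W$. The same holds for $R$. So all covariances computed from a bounded iterate $Z$ equal $\Pi Z+o(1)$. The shape of the sets affects only how small $\gamma$ must be here.

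We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$ and a symmetric matrix $S$,

$$\mathbb P(|g'Sg-\operatorname{tr}S|>x)\le2\exp\{-c\min(x^2/|S|^2,\ x/\|S\|_{\rm op})\}.\tag{4}$$

By (1) and Lemma 2(a), at settled times $|Z_t|$ is at most a constant plus a weighted sum of $|\bar e_0|^2$ and the $|\xi_j|^2$. The weights are $O(\gamma)$ and their sum is $O(1)$. Hence $\mathbb P(|Z_t|>b)\le e^{-c/\gamma}$ for a suitable $b$.

*(a)* Fix a small $\omega$. Choose $\ell$ and $\omega_1\le\omega$ as in Lemma 2, with $|\mathbb E\,\Xi^{\theta,\ell}_t-F(\theta)|\le\omega$. Take a finite $\omega_1/2$-net of $\Theta$. Divide the time after $t$ into blocks of length $n_1=\lceil\sigma/\gamma\rceil$, where $\sigma\le\omega$ is chosen below. Set

$$\mathcal A_t=\{|Z_t|\le b,\ \chi_t\le\omega n_1/(2\ell)\}.$$

On each block that meets $(t,t+n]$, require that

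- $\chi_j\le\omega n_1/\ell$ throughout;
- the average of $\chi_j$ is at most a fixed constant;
- for each net point $\theta$, the average of $\Xi_j^{\theta,\ell}$ after the first $\ell$ steps is within $2\omega$ of $F(\theta)$.

On $\mathcal A_t$, each requirement follows from a deviation bound of order $n_1$ for quadratic forms in the future noise. These forms have bounded operator norm and squared Frobenius norm $O(n_1)$. By (4) and a union bound, all requirements hold with the stated probability.

When they hold, $Z_j$ stays in a fixed bounded set. Within a block it moves by at most $c\sigma$, and so do its inner iterates. Choose $\sigma$ so that, for small $\gamma$, the covariances computed in a block are within $\omega_1$ of one net point.

Apply Lemma 2(a) to the first $\ell$ steps of the block and Lemma 2(b) to the others. The increment over a block that begins at $Z$ is then

$$\gamma n_1\big(F(\Pi Z)-Z+O(\omega)\big).$$

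For small $\omega$, linear interpolation between block endpoints is the required $\eta$-solution. All estimates are uniform in the noise covariances.

*(b)* Put $\theta=\Pi Z_{t-\ell}$, which is independent of the last $\ell$ noises. With probability $1-o(1)$, we have $|Z_{t-\ell}|\le b$ and $\chi_j\le\gamma^{-1/2}$ during the last $\ell$ steps. On this event Lemma 2(b) applies, and $\hat\theta_t$ and $\Pi Z_t$ both equal $\theta+o(1)$. The complementary event is negligible because $\mathbb E\chi_t^2\le c$. Let $\gamma\to0$, and then $\omega\to0$ with $\ell\to\infty$. $\square$

## 4. A system that reverses the covariance update

Let $\underline w$ be the first two components of $w$, and $\underline Q$ the leading $2\times2$ block of $Q$. Let $U$ be the $2\times2$ matrix that exchanges coordinates. For $a\in[0,1]$ and small $h>0$, consider a planar position $p$ and velocity $u$ with

$$p_t=p_{t-1}+u_{t-1}+ah\,\underline w_{t-1},\qquad u_t=u_{t-1}+h^2U\underline w_{t-1}.\tag{5}$$

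The output is $y_t=p_t+v_t$. We also allow $y_t=(p_t,0)+v_t$, with a third component that is pure noise.

Each of the two noise components enters the position on one axis and the velocity on the other. Within a window, its effect on position dominates. Over the filter's memory, which is of order $1/h$, its effect through velocity dominates when $a$ is small. The smoother therefore attributes a persistent residual to the wrong component.

The next result makes this precise. The map $\iota$ keeps the leading $2\times2$ block of a matrix and pads it with zeros to the size of $Q$. We write $\mathrm df_S$ for the derivative of the matrix function $f(S)=S^{1/4}$.

**Proposition 3.** *For (5) there is a matrix $\Delta=\Delta^a_\theta[\tilde\theta]$, linear in $\tilde\theta$ and smooth in $(a,\theta)$, such that, uniformly in $a\in[0,1]$ and $\theta\in\Theta$,*

$$\operatorname{tr}X_\theta[\tilde\theta]=h\operatorname{tr}\Delta+O(h^2|\tilde\theta|),\tag{6}$$

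$$RG^RR=\tilde R+h\Delta+O(h|\tilde R|+h^2|\tilde\theta|),\tag{7}$$

$$G^Q=\frac{a^2h^2}T\sum_{k=1}^T\iota\big(R^{-1}(k\tilde R+k^2h\Delta)R^{-1}\big)+O(h^3|\tilde R|+h^4|\tilde\theta|).\tag{8}$$

*For $\theta=(Q,I)$, the leading blocks of $\Delta^0_\theta[\theta]$ and $\Delta^0_\theta[(\tilde Q,0)]$ are, respectively,*

$$\sqrt2\,U\underline Q^{1/4}U\qquad\text{and}\qquad\sqrt2\,U\,\mathrm df_{\underline Q}[\underline{\tilde Q}]\,U.\tag{9}$$

**Proof.** In the coordinates $(p,u/h)$, the transition matrix is $A=I+hA_0$ and the input matrix is $hB_0$, where

$$A_0=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B_0=\begin{bmatrix}aI\\U\end{bmatrix}.$$

Write the predicted covariance as $hP$. The Riccati equation becomes

$$A_0P+PA_0'+hA_0PA_0'+B_0\underline QB_0'=APC'(R+hCPC')^{-1}CPA'.$$

At $h=0$ this is the continuous-time Riccati equation of a controllable and observable system. Its stabilizing solution $P_0>0$ continues smoothly to small $h$ by the implicit function theorem. The gain is $hK_0+O(h^2)$, with $K_0=P_0C'R^{-1}$.

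The same scaling in the Lyapunov equation gives the error covariance $hX_0+O(h^2|\tilde\theta|)$, where

$$(A_0-K_0C)X_0+X_0(A_0-K_0C)'+B_0\underline{\tilde Q}B_0'+K_0\tilde RK_0'=0.$$

Put $\Delta=CX_0C'$. The velocity block is $O(h^3|\tilde\theta|)$ in the original coordinates, which gives (6).

With $\mathbf 1$ the vector of $T$ ones, we also obtain

$$\Sigma_\theta[\tilde\theta]=I_T\otimes\tilde R+h\,\mathbf1\mathbf1'\otimes\Delta+O(h^2|\tilde\theta|),\qquad\Sigma^{-1}=I_T\otimes R^{-1}+O(h).$$

The matrix $H_i$ has $k=T-i+1$ blocks that can be nonzero. Each equals $ah$ times a zero-padded $2\times2$ identity, plus $O(h^2)$. Substitution in (2) gives (7) and (8).

For $a=0$ and $R=I$, direct substitution shows that

$$P_0=\begin{bmatrix}\sqrt2S&S^2\\S^2&\sqrt2S^3\end{bmatrix},\qquad S=U\underline Q^{1/4}U.$$

The Riccati equation gives $X_0=P_0$ when $\tilde\theta=\theta$. Differentiating it shows that, in general, $X_0$ is the derivative of $P_0$ in the direction $\tilde\theta$. This proves (9). $\square$

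We now add two states whose error is as sensitive to $\underline Q$ as Lemma 1 allows, but which hardly affect the adaptation. Put $g=(\sqrt\kappa,1)'$ and

$$\Gamma=I-\frac{\underline Qgg'}{g'\underline Qg},\qquad J_0(\underline Q)=\operatorname{tr}(\Gamma\underline Q_*\Gamma').$$

**Proposition 4.** *For $a\in(0,1]$ and small $h$, there is a system $\mathcal S(a,h)$ with $n_x=6$ and $n_y=3$ that satisfies A1, (7) and (8). For some $L>0$ and all $\theta,\theta_*\in\Theta$, it also satisfies*

$$J(\theta)/L^2=J_0(\underline Q)+O(h).\tag{10}$$

*The constants in (7), (8) and (10) depend only on $\kappa$ and $T$.*

**Proof.** Take $w\in\mathbb R^6$, $\nu\in(0,1)$ and $\vartheta=1-\nu^2$. Append to (5) a state $z\in\mathbb R^2$ and a third output,

$$z_t=-\nu z_{t-1}+\sqrt\vartheta\,\underline w_{t-1},\qquad y_{3,t}=h^{-2}\sqrt\vartheta\,g'z_t+v_{3,t}.$$

Let $\nu\to1$ with $a$ and $h$ fixed.

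*The adaptation is unchanged in the limit.* The Riccati solution stays bounded, because $z$ has covariance $\underline Q$ and $(p,u)$ can be estimated from the first two outputs. The coefficient of $z$ in the output tends to zero. So the $(p,u)$ block of any limit point solves the Riccati equation of (5) with a pure-noise third output. By uniqueness, this block converges, and so do the $(p,u)$ rows of the gain.

The $(p,u)$ error therefore obeys a recursion whose coefficients converge to those of a stable recursion, with an extra input of vanishing variance. Hence $\Sigma_\theta[\cdot]$, $H_i$ and $G_\theta[\cdot]$ converge to their values for (5). The argument applies along convergent sequences in $\Theta$, so the convergence is uniform.

*The error in $z$ is nearly $\Gamma z$.* Work under $\theta$, with known zero initial state, and let $t\to\infty$. We have

$$z=\Gamma z+\frac{\underline Qg}{g'\underline Qg}\,g'z.$$

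Consider estimating $g'z$ from $y_3$ alone. Its predicted variance $P\le g'\underline Qg$ solves

$$P=\frac{\nu^2P}{1+h^{-4}\vartheta P/R_{33}}+\vartheta\,g'\underline Qg.$$

This implies $P^2\le c(h^4+\vartheta)$. So the error in $g'z$ has variance $O(h^2)$ for $\nu$ near $1$.

Since $\Gamma\underline Qg=0$, the process $\Gamma z$ is uncorrelated with $y_3$. For $j\le t$, it follows that $\operatorname{Cov}(\Gamma z_t,y_j)=(-\nu)^{t-j}\Upsilon_j$, where

$$\Upsilon_j=\Big[\sqrt\vartheta\,\Gamma\underline Q\sum_{k=0}^{j-1}(-\nu)^k(ahI+kh^2U),\quad0\Big].$$

The series $\sum(-\nu)^k=1/(1+\nu)$ and $\sum k(-\nu)^k=-\nu/(1+\nu)^2$ give $\Upsilon_\infty=O(h\sqrt\vartheta)$.

The vector $\sum_{j\le t}(-\nu)^{t-j}\Upsilon_jR^{-1}v_j$ has the same covariance with every $y_j$ as $\Gamma z_t$, and therefore the same conditional mean. Its limiting variance is $O(|\Upsilon_\infty|^2/\vartheta)=O(h^2)$. Hence the estimate of $\Gamma z_t$ has variance $O(h^2)$.

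Thus the error in $z$ is $\Gamma z$ plus a linear form in the noises of variance $O(h^2)$. This variance remains $O(h^2)$ under $\theta_*\le\kappa\theta$. So the true mean-square error in $z$ is $J_0(\underline Q)+O(h)$.

*Completion.* Use the state $(p,u,Lz)$, with $L$ so large that (10) holds. This change of coordinates does not affect $G$. Finally, add $\zeta(w_3,w_4)'$ to the equation for $p$ and $\zeta(w_5,w_6)'$ to that for $z$. The matrix $B$ is then invertible, and $G$ and $X$ are continuous at $\zeta=0$. Choose $\nu$, $L$ and $\zeta>0$ in this order, so that (10) holds and the linear map $G_\theta$ differs from that of (5) by at most $h^4$. $\square$

## 5. Worst-case analysis

For $q\in[1,\kappa]^2$, put

$$\theta(q)=\big(\operatorname{diag}(q_1,q_2,\sqrt\kappa,\dots,\sqrt\kappa),\ I\big).$$

The true covariances will be close to $\theta_c=(Q_c,I):=\theta(\kappa,1)$. For $\theta_*=\theta_c$, a direct calculation gives

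$$J_0(\operatorname{diag}q)=\frac{\kappa(1+\kappa)(q_1^2+q_2^2)}{(\kappa q_1+q_2)^2}.$$

Consequently

$$\frac{J_0(\operatorname{diag}(1,\kappa))}{J_0(\operatorname{diag}(\kappa,1))}=\mathcal K(\kappa^2),\qquad\frac{J_0(\sqrt\kappa I)}{J_0(\operatorname{diag}(\kappa,1))}=\frac{2(\kappa^2+1)}{(\kappa+1)^2}<2.\tag{11}$$

It remains to show that the filter exchanges the two variances.

**Theorem 1.** *Fix $T,N\ge1$ and $\kappa>1$.*

*(i) Under A1–A3, $\mathcal L_{\rm nom}\le\mathcal K(\kappa)$ and*

$$\limsup_{\rho\to1}\ \limsup_{t\to\infty}\ \mathcal L_t\le\mathcal K(\kappa^2).$$

*(ii) For every $\varepsilon>0$ there is an instance of A1–A3 with $n_x=6$, $n_y=3$ and $\mathcal L_{\rm nom}<2$ that has the following properties. The pair $\theta_*$ is interior to $\mathcal Q\times\mathcal R$ and within $\varepsilon$ of $\theta(\kappa,1)$. For all $\rho$ close enough to $1$ and all inverse Wishart priors,*

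$$\limsup_{t\to\infty}\mathbb E|\hat\theta_t-\theta(1,\kappa)|\le\varepsilon,\qquad\liminf_{t\to\infty}\mathcal L_t\ge\mathcal K(\kappa^2)-\varepsilon.$$

**Proof.** We have $\kappa^{-1/2}\theta_{\rm nom}\le\theta_*\le\kappa^{1/2}\theta_{\rm nom}$, and $\kappa^{-1}\theta\le\theta_*\le\kappa\theta$ for every $\theta\in\Theta$. Part (i) follows from Lemma 1 and Proposition 2(b). We turn to (ii).

*Step 1: the system.* On $\mathcal S(a,h)$, take $\theta=\theta(q)$ and $\tilde\theta=(\operatorname{diag}(\tilde q_1,\tilde q_2,0,\dots,0),0)$. By linearity,

$$(QG^QQ)_{ii}=\beta_{i1}(q)\tilde q_1+\beta_{i2}(q)\tilde q_2,\qquad i=1,2.$$

By (8) and (9),

$$\frac{\beta_{ij}(q)}{a^2h^3}=\frac{\sqrt2\,(T+1)(2T+1)}{24}\,q_i^2q_j^{-3/4}\,\mathbf 1_{i\ne j}+O(a+h/a^2).$$

Choose $a$ and then $h$ small. There is then $\beta>0$ such that, for all $q$,

$$\beta_{12},\beta_{21}\ge2\beta,\qquad|\beta_{11}|,|\beta_{22}|\le\beta.\tag{12}$$

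By (10) and (11), we may also arrange that, for $\theta_*=\theta_c$, the nominal loss is below $2$ and $J(\theta(1,\kappa))/J(\theta_c)>\mathcal K(\kappa^2)-\varepsilon/2$. The system is now fixed.

*Step 2: the sets.* The inverses of the first components of the $\theta(q)$ form a rectangle. Let $\mathcal Q$ consist of the $Q\in[I,\kappa I]$ whose inverse is within $\delta$ of this rectangle. Let $\mathcal R=\{R:|R^{-1}-I|\le\delta\}$. For small $\delta>0$, A2 and A3 hold. Take an interior $\theta_*$ within $\delta$ of $\theta_c$.

By compactness and uniqueness of the limiting minimizer, as $\delta\to0$,

$$\Pi Z\to\theta(q),\qquad q_i=W_{ii}\text{ clipped to }[1,\kappa],\tag{13}$$

uniformly on bounded sets.

Put $d=\kappa-1$ and let $[\cdot]$ denote clipping to $[0,d]$. Define

$$\psi_1=\kappa-W_{11},\qquad\psi_2=W_{22}-1,\qquad\psi=\min(\psi_1,\psi_2).$$

For $0\le\alpha\le\min(d/4,1/2)$, consider noises with covariances

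$$\theta^\dagger=\theta_*+(\operatorname{diag}(\alpha,-\alpha,0,\dots,0),0).$$

Every $\eta$-solution from $|Z|\le b$ stays in a bounded set independent of $\delta$. Once $\delta$ is small in terms of $\eta$, it therefore satisfies

$$\dot\psi_i\ge[\psi_i]-\psi_i-\beta_{ii}([\psi_i]+\alpha)+\beta_{ij}([\psi_j]+\alpha)-2\eta,\qquad\{i,j\}=\{1,2\}.$$

Apply (12) at an index that attains the minimum. Almost everywhere,

$$\dot\psi\ge(1+\beta)[\psi]-\psi+\beta\alpha-2\eta.\tag{14}$$

Call $Z$ *exchanged* if $\psi\ge(1+\beta/2)d$. In that case $q=(1,\kappa)$ in (13).

*Step 3: leaving the exchanged set is costly.* Take the true noise, so $\alpha=0$, and put $\eta_0=\beta d/16$. By (14), an $\eta_0$-solution from an exchanged point satisfies

$$\psi(s)\ge\big(1+\tfrac78\beta-\tfrac38\beta e^{-s}\big)d.$$

This is at least $(1+3\beta/4)d$ for $s\ge2$. With $c_0=c_{\eta_0}$, Proposition 2(a) gives, for settled $t$ and $n\ge2/\gamma$,

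$$\mathbb P(Z_t\text{ exchanged},\ Z_{t+n}\text{ not exchanged})\le(n+1)e^{-c_0/\gamma}.\tag{15}$$

The constant $c_0$ does not depend on $\delta$.

*Step 4: entering it is cheap.* Now take $\alpha>0$ and $\eta_\alpha=\beta\alpha/4\le\eta_0$. The right side of (14) equals

- $-\psi+\beta\alpha/2$ for $\psi\le0$;
- $\beta(\psi+\alpha/2)$ for $0\le\psi\le d$;
- $(1+\beta)d-\psi+\beta\alpha/2$ for $\psi\ge d$.

Hence every $\eta_\alpha$-solution from $|Z|\le b$ has $\psi(s)\ge(1+3\beta/4)d$ for all $s\ge s_\alpha:=c\log(1/\alpha)$. Here $c$ is independent of $\alpha$ and $\delta$, and we may assume $s_\alpha\ge2$.

Put $n=\lceil s_\alpha/\gamma\rceil$, and condition on a past in the event $\mathcal A_t$ associated with $\eta_\alpha$. Under noise $\theta^\dagger$, the event $\mathcal E$ that $Z_{t+n}$ is exchanged has probability $\mathbb P^\dagger(\mathcal E)\ge1/2$ for small $\gamma$. The relative entropy of these $n$ noises with respect to their true law is at most $cn\alpha^2$. By data processing,

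$$cn\alpha^2\ge\mathbb P^\dagger(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2.$$

So the true conditional probability of $\mathcal E$ is at least $\frac14e^{-2cn\alpha^2}$.

Since $\alpha^2\log(1/\alpha)\to0$, we can fix $\alpha$ so that this probability exceeds $e^{-c_0/(2\gamma)}$ for small $\gamma$. We then take $\delta$ small enough for (14) to hold with both $\eta_0$ and $\eta_\alpha$.

*Step 5: the long run.* Let $\pi_t$ be the probability that $Z_t$ is not exchanged. By (15) and Step 4, for settled $t$,

$$\pi_{t+n}\le\pi_t-e^{-c_0/(2\gamma)}\big(\pi_t-e^{-c_{\eta_\alpha}/\gamma}\big)+(n+1)e^{-c_0/\gamma}.$$

Therefore

$$\limsup_{t\to\infty}\pi_t\le e^{-c_{\eta_\alpha}/\gamma}+(n+1)e^{-c_0/(2\gamma)}.$$

This tends to zero with $\gamma$, uniformly in the priors. For sufficiently small fixed $\delta$, the claims follow from (13), continuity of $J$ in $(\theta,\theta_*)$ and Proposition 2(b). $\square$

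**Remark 1.** The loss is not caused by a lack of information. The second difference of the first two outputs is a moving average of order two, whose autocovariances sum to $h^4U\underline Q_*U$. The two exchanged variances can therefore be estimated consistently by sample moments.

We next consider full matrix intervals, where every entry of both covariances adapts. In the averaged dynamics, the estimate of $R$ absorbs the mismatch in residual variance. The correlation between different residuals in the window still reverses the update of $Q$.

**Lemma 3.** *Let $T\ge2$, $\mathcal Q\times\mathcal R=\Theta$, $q^0\in(1,\kappa)^2$ and $\varepsilon>0$. Choose $a$ and then $h$ small enough, and let $|\theta_*-\theta_c|\le h^4$. For a system satisfying (7)–(8), there is $s_0$ such that every $h^4$-solution from $\theta(q^0)$ satisfies*

$$|\underline Q-\operatorname{diag}(1,\kappa)|+|R-I|\le\varepsilon\quad\text{for all }s\ge s_0,\qquad(Q,R)=\Pi Z(s).$$

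**Proof.** Replacing $\theta_*$ by $\theta_c$ changes the drift by $O(h^4)$, so we do this throughout. The optimality conditions show that $\Pi$ now clips eigenvalues. It thus coincides with the Euclidean projection on $\Theta$.

*Step 1: eliminating $R$.* By (7), $\dot V=I-V+O(h)$, and $V(0)=I$. Thus $R=V$ and $\tilde R:=I-R=O(h)$ at all times.

By (8), $\dot W=Q-W+O(h^3)$. Since $Q$ is the projection of $W$ on a convex set,

$$\frac{\mathrm d}{\mathrm ds}|W-Q|\le-|W-Q|+O(h^3).$$

So $W-Q$, $\dot W$ and $\dot Q$ are all $O(h^3)$.

Put $\Delta^a(Q)=\Delta^a_{(Q,I)}[(Q_c-Q,0)]$. By (7) again,

$$\frac{\mathrm d}{\mathrm ds}\big(\tilde R+h\Delta^a(Q)\big)=-\big(\tilde R+h\Delta^a(Q)\big)+O(h^2).$$

After time $s_1=\log(1/h)$, we therefore have $\tilde R=-h\Delta^a(Q)+O(h^2)$. Since $T^{-1}\sum_{k=1}^T(k^2-k)=(T^2-1)/3$, equation (8) becomes

$$G^Q=\mu\,\iota\Delta^a(Q)+O(h^4),\qquad\mu=a^2h^3(T^2-1)/3>0.$$

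Use the time $\tau=\mu(s-s_1)$. Put $Y=W^{-1}$, $\Lambda=Q^{-1}$, $E(\Lambda)=\iota\Delta^0(Q)$ and $\omega=a+h/a^2$. Then $Y-\Lambda=O(\omega)$ and

$$\frac{\mathrm dY}{\mathrm d\tau}=-\mathsf n-E(\Lambda)+O(\omega),\qquad\mathsf n=Y(Q-W)Y/\mu.\tag{16}$$

In a common eigenbasis, $\mathsf n$ is positive only where $Y>1$, and negative only where $Y<1/\kappa$. Hence

$$\langle\mathsf n,\,Y-\Lambda^\circ\rangle\ge0\qquad\text{for all }\Lambda^\circ\in[I/\kappa,I].\tag{17}$$

*Step 2: reaching the exchanged values.* Let

$$\mathcal F=\{\Lambda\in[I/\kappa,I]:\Lambda_{11}=1,\ \Lambda_{22}=1/\kappa\}.$$

Its elements are block diagonal, with leading block $\operatorname{diag}(1,1/\kappa)$.

For diagonal $\Lambda$, (9) shows that $E(\Lambda)$ is diagonal, with

$$E_{11}=-\tfrac{\sqrt2}4q_2^{-3/4}(q_2-1),\qquad E_{22}=\tfrac{\sqrt2}4q_1^{-3/4}(\kappa-q_1),\tag{18}$$

where $q_i=1/\Lambda_{ii}$.

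Let $\Lambda^\circ(\tau)$ start from the inverse of the first component of $\theta(q^0)$ and follow $-E$, each entry stopping at its bound. Along this path $q_1$ decreases and $q_2$ increases, so the speeds in (18) stay bounded away from zero. The path reaches $\mathcal F$ at a time $\tau_0$ independent of $a$ and $h$.

Its velocity is $-\mathsf n^\circ-E(\Lambda^\circ)$, where $\mathsf n^\circ$ is bounded and $\langle\mathsf n^\circ,\Lambda-\Lambda^\circ\rangle\le0$ for all $\Lambda\in[I/\kappa,I]$. By (16), (17) and the Lipschitz continuity of $E$,

$$\frac{\mathrm d}{\mathrm d\tau}|Y-\Lambda^\circ|^2\le c|Y-\Lambda^\circ|^2+O(\omega).$$

The initial difference is $O(h^3s_1)$. Gronwall's inequality gives $\operatorname{dist}^2(Y(\tau_0),\mathcal F)=O(\omega)$.

*Step 3: staying there.* Put $\phi=(1-\Lambda_{11})+(\Lambda_{22}-1/\kappa)\ge0$. Both $I-\Lambda$ and $\Lambda-I/\kappa$ are positive semidefinite. So the off-diagonal entries in the first two rows of $\Lambda$ are $O(\sqrt\phi)$. Expanding about the nearest point of $\mathcal F$ gives

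$$\operatorname{dist}^2(\Lambda,\mathcal F)\le c\phi,\qquad E_{12}=O(\sqrt\phi),\qquad Q_{12}=-\kappa\Lambda_{12}+O(\phi).$$

We claim that $E_{12}Q_{12}\le0$. By (9) and the integral representation of the fourth root, $E_{12}/\sqrt2$ is the off-diagonal entry of

$$c\int_0^\infty x^{1/4}(\underline Q+xI)^{-1}\operatorname{diag}(\kappa,1)(\underline Q+xI)^{-1}\,\mathrm dx-\tfrac14\underline Q^{1/4}.$$

The off-diagonal entry of the integrand has the sign of $-Q_{12}$, and that of $\underline Q^{1/4}$ has the sign of $Q_{12}$. This proves the claim, and it follows that $-E_{12}\Lambda_{12}\le c\phi^{3/2}$.

By (18), $E_{11}\le-c$ and $E_{22}\ge c$ near $\mathcal F$. Apply (17) at the point of $\mathcal F$ nearest to $Y$. In a fixed neighbourhood of $\mathcal F$,

$$\begin{aligned}\frac12\frac{\mathrm d}{\mathrm d\tau}\operatorname{dist}^2(Y,\mathcal F)&\le E_{11}(1-\Lambda_{11})-E_{22}(\Lambda_{22}-1/\kappa)-2E_{12}\Lambda_{12}+O(\omega)\\&\le-c\operatorname{dist}^2(Y,\mathcal F)+O(\omega).\end{aligned}$$

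Thus $\operatorname{dist}^2(Y,\mathcal F)=O(\omega)$ for all $\tau\ge\tau_0$. Taking $a$ and then $h$ small completes the proof. $\square$

**Theorem 2.** *Fix $T\ge2$, $N\ge1$, $\kappa>1$ and $\varepsilon>0$, and let $\mathcal Q\times\mathcal R=\Theta$. There are a system satisfying A1 with $n_x=6$ and $n_y=3$, an interior $\theta_*$ with $\mathcal L_{\rm nom}<2$, and constants $s_0,c>0$ with the following property. For all $\rho$ close enough to $1$, the filter started at $\theta_{\rm nom}$ satisfies*

$$\mathcal L_t\ge\mathcal K(\kappa^2)-\varepsilon\qquad\text{whenever}\qquad\frac{s_0}{1-\rho}\le t\le e^{c/(1-\rho)}.$$

*The same holds for the filter started at some point within $\varepsilon$ of $\theta_*$.*

**Proof.** Use $\mathcal S(a,h)$, with an interior $\theta_*$ within $h^4$ of $\theta_c$. Apply Lemma 3, with a small tolerance, to $q^0=(\sqrt\kappa,\sqrt\kappa)$ and to a point $q^0$ within $\varepsilon/2$ of $(\kappa,1)$.

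Apply Proposition 2(a) at time $T-1$, with $\eta=h^4$ and $n=\lceil e^{c_\eta/(2\gamma)}\rceil$. With probability $1-o(1)$, the filter follows an $\eta$-solution for $n$ steps. After enlarging $s_0$, the leading block of $\Pi Z_t$ is therefore close to $\operatorname{diag}(1,\kappa)$ throughout the stated period. Proposition 2(b), (10) and (11) give the result. $\square$

## 6. A target tracking example

The additional states serve only to attain the exact constant. The exchange already occurs for the matrices used in the simulations of Dong et al. (2021),

$$A=\begin{bmatrix}I_2&I_2\\0&I_2\end{bmatrix},\qquad C=\begin{bmatrix}I_2&0\end{bmatrix}.$$

Our nominal process covariance differs from theirs. It is small, and it couples the two axes as in (5).

**Corollary 1.** *Theorems 1(ii) and 2 hold for this four-state pair $(A,C)$ and a suitable invertible $B$, with two changes. The number $\mathcal K(\kappa^2)$ is replaced by*

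$$\frac{\kappa+3+3\kappa^{1/4}+\kappa^{-3/4}}{4(1+\kappa^{1/4})},$$

*and the bound $\mathcal L_{\rm nom}<2$ is replaced by*

$$\mathcal L_{\rm nom}\le\frac{\kappa^{5/8}+6\kappa^{1/8}+\kappa^{-3/8}}{4(1+\kappa^{1/4})}+\varepsilon.$$

**Proof.** Add $\zeta(w_3,w_4)'$ to the position equation in (5). For small $\zeta>0$, the matrix $B$ is invertible and (6)–(8) persist. The arguments that locate $\Pi Z_t$ use only (7)–(9), so they apply unchanged.

To evaluate the loss, use (6) in place of (10). By (9) and linearity,

$$\operatorname{tr}\Delta^0_{\theta(q)}[\theta_c]=\frac{\sqrt2}4\big(3q_1^{1/4}+\kappa q_1^{-3/4}+3q_2^{1/4}+q_2^{-3/4}\big).$$

Divide the values at $q=(1,\kappa)$ and $q=(\sqrt\kappa,\sqrt\kappa)$ by the value at $q=(\kappa,1)$. $\square$

For large $\kappa$, the adaptive and nominal expressions grow as $\kappa^{3/4}/4$ and $\kappa^{3/8}/4$. Adaptation doubles the exponent here too.

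## 7. Conclusions

Under A1–A3, with exact integrals and slow forgetting, the worst-case loss of the VB MHE filter is $(\kappa^2+1)^2/(4\kappa^2)$ for every fixed window length and number of iterations. This equals the worst-case loss of an arbitrary fixed admissible tuning. The boundedness theorem of Dong et al. (2021) therefore cannot be strengthened, in its stated generality, to consistency or to a guarantee of matching the nominal KF.

The results do not cover a prescribed forgetting factor such as $0.9$, a finite number of importance samples, or a window that grows for a fixed system. In the tracking example the window is short compared with the memory of the KF. Finding the shortest window that rules out the exchange, in terms of that memory, remains open.
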